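\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\grad}{\operatorname{grad}}

\title{Primal-Dual Convergence of Gradient Descent Ascent Methods for Semialgebraic Nonconvex-Concave Minimax Problems on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descent ascent methods with a vanishing dual regularization are known to visit nearly stationary points of nonconvex-concave minimax problems. We prove that, for semialgebraic data and regular stepsizes, the iterates of both players converge to a single game-stationary point. No strong concavity, dual error bound or uniqueness of multipliers is assumed. The result covers the proximal ascent and the single-loop iterations of Xie and Li with their schedules $k^{-1/3}$ and $k^{-1/4}$. The dual iterate is the difficult part, because it depends on the direction from which the primal iterate approaches its limit. We show that time-dependent semialgebraic gradient systems, perturbed by discretization and by a lagging dual variable, follow curves from a Hardy field. In particular, bounded trajectories of the unperturbed systems do not oscillate. An example shows that letting the stepsize coefficient vary in an arbitrarily short interval can destroy dual convergence while the primal iterates still converge.
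\end{abstract}

\section{Introduction}
We study the limiting behavior of first-order methods for the problem
\begin{equation}\label{prob}
\min_{x\in\M}\max_{y\in S}\; f(x,y)+h(x)-g(y)
\end{equation}
under the following conditions.

\begin{assumption}\label{ass}
(i) $\M$ is a compact smooth submanifold of $\R^n$, and $S$ is a nonempty compact convex set.
(ii) On a product of open convex neighborhoods of $\M$ and $S$, the function $f$ has a Lipschitz gradient and is concave in $y$.
(iii) The functions $h$ and $g$ are real-valued and convex, and $h$ is Lipschitz.
(iv) The data $\M,S,f,g,h$ are semialgebraic.
\end{assumption}

A pair $(x,y)\in\M\times S$ is \emph{game-stationary} if
\[
0\in\nabla_xf(x,y)+\partial h(x)+N_x\M,\qquad 0\in\nabla_yf(x,y)-\partial g(y)-N_yS.
\]

\begin{example}
In fair sparse PCA \cite{XL}, $\M$ is a Stiefel manifold, $S$ is a simplex, $f(X,y)=-\sum_iy_i\operatorname{Tr}(X^\top A_i^\top A_iX)$, $g=0$, and $h$ is a multiple of the $\ell_1$-norm. The dual variable holds the weights of the groups. When two worst-off groups tie, the inner maximizer is not unique.
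\end{example}

A standard approach to \eqref{prob} subtracts $\frac{\gamma_k}{2}\|y\|^2$ from the objective and lets $\gamma_k$ tend slowly to zero \cite{Lu,AGP,RADA}. Xie and Li \cite{XL} used it in their manifold proximal gradient descent ascent methods MPGDA-PA and MPGDA-PGA. They proved that some iterate among the first $\mathcal O(\varepsilon^{-3})$, respectively $\mathcal O(\varepsilon^{-4})$, is $\varepsilon$-stationary. Complexity bounds have since been improved on manifolds \cite{CDW} and matched by lower bounds in Euclidean space \cite{PZL}. Such bounds do not say whether a run converges, although Xie and Li observe convergence in an experiment.

Less is known on this question. Asymptotic stationarity is studied in \cite{AHD,LNPZ}. Convergence of both sequences was proved in \cite{CZXL} under strong concavity and the Kurdyka--\L{}ojasiewicz (KL) property. For the closely related variable smoothing methods, Xu, Li and Pong \cite{XLP} obtain convergence of the primal sequence when the parameter decays like $k^{-a}$ with $a\in(2/3,1)$. Tao \cite{Tao} obtains primal convergence for a splitting scheme. To our knowledge, convergence of the dual sequence under mere concavity has not been established.

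Primal convergence does not imply it. The regularized best response has Lipschitz constant of order $1/\gamma_k$, so $y_k$ reacts to displacements of $x_k$ of size $\gamma_k$. It can encode the direction of $x_k-x^*$, as in Section~\ref{sec:ex}. The question is therefore of the same kind as Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, and the stronger non-oscillation conjecture. The recent preprints \cite{NO1,NO2} treat the latter for gradient flows of analytic and definable potentials. We do not use them. In our setting the potential changes with time and becomes nonsmooth in the limit, time is discrete, and the single-loop method does not follow the gradient of the value function.

This paper makes three contributions. First, we prove that a perturbed time-dependent semialgebraic gradient flow is asymptotic to a curve whose coordinates lie in a Hardy field (Theorem~\ref{thm:flow}). Non-oscillation for time-dependent semialgebraic potentials follows (Corollary~\ref{cor}). Second, we deduce that $(x_k,y_k)$ converges to a game-stationary point for both MPGDA iterations (Theorem~\ref{thm:main}). Here the stepsize coefficient is a sufficiently large constant. A nonzero $h$ is moved to the dual variable, and the tangent-space proximal subproblem that \cite{XL} uses for $h$ is not covered. Third, we show that dual convergence can fail when the coefficient varies in an interval (Proposition~\ref{prop:ex}). Thus it cannot follow from descent estimates that are insensitive to this choice.

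The proof combines the talweg method \cite{Kur,DK} and the polar viewpoint of \cite{KMP} with the theory of maximal Hardy fields of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,ADHmax}. Section~\ref{sec:pre} states the facts we need. Section~\ref{sec:flow} treats gradient flows, Section~\ref{sec:alg} treats the algorithms, and Section~\ref{sec:ex} gives the example.

\section{Preliminaries}\label{sec:pre}
The letter $C$ denotes a real constant that may change from line to line. We write $\grad$ for the Riemannian gradient in $x$. We fix a smooth retraction $R$, so that $R_x(v)=x+v+O(\|v\|^2)$ uniformly on $\M$ as $v\to0$.

\subsection{The regularized value function}
Write $h(x)=\max_p\{\langle p,x\rangle-h^*(p)\}$. Replace $y$ by $(y,p)$, $f$ by $f+\langle p,x\rangle$, and $g$ by $g+\delta_S+h^*$. Problem \eqref{prob} becomes
\begin{equation}\label{prob2}
\min_{x\in\M}\max_y\;f(x,y)-g(y),
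\end{equation}
where $g$ is now proper, closed, convex and semialgebraic, with bounded domain. By Moreau's identity, its proximal map reduces to those of $h$ and of the original $g+\delta_S$. If $\grad f(x,y)=0$ and $\nabla_yf(x,y)\in\partial g(y)$ in \eqref{prob2}, then $p\in\partial h(x)$, and we obtain a game-stationary point of \eqref{prob}. We work with \eqref{prob2} from now on, and $L$ is a Lipschitz constant of $\nabla f$.

For $\gamma>0$ let
\[
\Phi_\gamma(x)=\max_y\Big\{f(x,y)-g(y)-\frac\gamma2\|y\|^2\Big\},
\]
and let $y_\gamma(x)$ be the maximizer. Strong concavity gives
\begin{equation}\label{ylip}
\|y_\gamma(x)-y_{\gamma'}(x')\|\le\big(L\|x-x'\|+C|\gamma-\gamma'|\big)/\gamma .
\end{equation}
By Danskin's theorem, $\Phi$ is $C^1$ in $(x,\gamma)$ and $\nabla\Phi_\gamma(x)=\nabla_xf(x,y_\gamma(x))$. Both $\Phi_\gamma(x)$ and $y_\gamma(x)$ are semialgebraic in $(x,\gamma)$.

\subsection{Hardy fields}
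A \emph{Hardy field} is a field of germs at $t=+\infty$ of differentiable real functions that is closed under differentiation. Its elements have eventually constant sign, which orders the field, and they are eventually monotone. Every Hardy field lies in a maximal one. We write $w^\dagger=w'/w$, and $a\sim b$ if $a/b\to1$.

Call a real germ $\varphi$ \emph{approximable} over a Hardy field $\HH$ if for every $c\in\HH$ there is a nonzero $b\in\HH$ with $\varphi-c\sim b$.

\begin{proposition}[\cite{ADH,ADHmax}]\label{prop:adh}
Let $\HH$ be a maximal Hardy field.
\begin{enumerate}
\item[(a)] $\HH$ is real closed, contains $\R(t)$, and is closed under exponentials and primitives.
\item[(b)] Let $\FF\supseteq\HH$ be an ordered field of finite transcendence degree over $\HH$. Suppose $d/dt$ extends to a derivation $D$ of $\FF$ such that $Da>0$ whenever $a>\R$. Then $\FF=\HH$.
\item[(c)] Let $\varphi$ be approximable over $\HH$, and let $P\ne0$ be a differential polynomial over $\HH$. There are $a,w,\ell\in\HH$ with $w>0$, $\varphi-a=o(w)$, $\ell\to+\infty$, $P(a)\neq0$ and
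\[
P(a+wY)=P(a)\big(1+Q(Y,\delta Y,\dots,\delta^NY)\big),\qquad \delta=\frac1{\ell'}\frac d{dt},
\]
where $Q$ is a polynomial whose coefficients lie in $\HH$ and tend to zero.
\end{enumerate}
\end{proposition}

We indicate how these statements appear in the sources. The main theorem of \cite{ADHmax} says that $\HH$ is a Liouville closed, $\omega$-free, newtonian $H$-field. Part (a) is the classical portion of this. In (b), the hypothesis forces the constant field to be $\R$ and makes $\FF$ an $H$-field. Then \cite[Theorem 16.0.3]{ADH} applies: $\HH$ has no proper differentially algebraic $H$-field extension with the same constants. In (c), $\HH(\varphi)$ is an immediate valued field extension. By \cite[Lemma 11.4.8 and Theorem 14.0.2]{ADH}, no nonzero $P$ vanishes at $(\HH,\varphi)$ in the sense of \cite[Section 11.4]{ADH}. Hence $P(a+wY)$ has Newton degree zero for some $a,w$ with $\varphi-a=o(w)$, which is the displayed identity.

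We also use the transfer principle given by quantifier elimination. A first-order statement about ordered fields with parameters in $\HH$ holds in $\HH$ exactly when it holds in $\R$ for all large $t$. In this way a semialgebraic function over $\HH$ is a family of real semialgebraic functions indexed by large $t$.

\section{Time-Dependent Gradient Flows}\label{sec:flow}
The next theorem allows an error controlled by the speed $J$ of a bounded observable $B$ and by a fading memory $\eta$ of that speed. These terms will account for discretization and dual lag.

\begin{theorem}\label{thm:flow}
Let $V(X,t)$ be a semialgebraic $C^1$ function on $\R^n\times[t_0,\infty)$. Let $B(X,t)$ be a bounded, locally Lipschitz, semialgebraic map that is $\frac1{10}$-Lipschitz in $X$, and let $\nu(t)>0$ be semialgebraic. Let $X(t)$ and $\eta(t)\ge0$ be locally Lipschitz, with $X$ of polynomial growth and $\eta$ bounded. Put $J=\|\frac d{dt}B(X(t),t)\|$, and suppose that almost everywhere
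\begin{equation}\label{sys}
\|\dot X+\nabla V(X,t)\|\le J+\nu\eta,\qquad \dot\eta=J-\nu\eta .
\end{equation}
Then $X-c\to0$ for some curve $c$ with coordinates in a Hardy field. Moreover, $J$ and $\nu\eta$ are integrable at infinity.
\end{theorem}

We first choose a curve $c$ that cannot be improved as an approximation of $X$. We then show that the dynamics would provide an improvement unless $X-c\to0$. After adding a zero coordinate, we may assume $n\ge2$.

\subsection{Choice of the reference curve}
The gluing below is modeled on the construction of pseudolimits in \cite{ADHgap}. We additionally make the glued germ meet a prescribed function.

\begin{lemma}\label{lem:centre}
For every germ $X$ with values in $\R^n$, there are a maximal Hardy field $\HH$ and $c\in\HH^n$ such that no coordinate of $X-c$ is asymptotically equivalent to a nonzero element of $\HH$.
\end{lemma}

\begin{proof}
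Say that a Hardy field \emph{meets} a germ if one of its elements equals that germ at arbitrarily large times. Choose a countable Hardy field $H$ that meets as many coordinates of $X$ as possible, and a maximal Hardy field $\HH\supseteq H$. A coordinate that $H$ meets is not approximable over $\HH$. We show that no other coordinate $\varphi$ is approximable either, which proves the lemma.

Suppose that $\varphi$ is approximable. List the nonzero differential polynomials over $H$ as $P_1,P_2,\dots$, and take $a_j,w_j,\ell_j,\delta_j,N_j$ from Proposition~\ref{prop:adh}(c). Put $W_m=\min_{j\le m}w_j$ and $L_m=\min_{j\le m}\ell_j$. Let $b_m=a_j$ for an index $j\le m$ with $w_j=W_m$. Then $\varphi-b_m=o(W_m)$. For $j\le m$, both $b_m-a_j$ and $b_{m+1}-b_m$ are $o(w_j)$.

Fix a smooth $\chi_0$ supported in $[-1,1]$ with $\chi_0(0)=1$, and a smooth $\chi_1$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Given a time $t_m$, let $\lambda=L_m(t)-L_m(t_m)$. On the window $-1\le\lambda\le2$ define
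\[
\tilde c=b_m+\frac{(\varphi-b_m)(t_m)}{W_m(t_m)}\,W_m\,\chi_0(\lambda)+(b_{m+1}-b_m)\chi_1(\lambda).
\]
Between windows $m$ and $m+1$ put $\tilde c=b_{m+1}$. Thus $\tilde c(t_m)=\varphi(t_m)$.

By l'H\^opital's rule, $\delta_j$ sends bounded elements of $\HH$ to elements tending to zero, and $\delta_jL_m$ is bounded for $j\le m$. We can therefore choose the $t_m$ successively so large that the windows are disjoint and, from window $m$ on, $\tilde c$ is $C^m$ and
\[
\big|\delta_j^i\big((\tilde c-a_j)/w_j\big)\big|\le1\qquad(j\le m,\ 0\le i\le N_j).
\]
It follows that $P_j(\tilde c)\sim P_j(a_j)\ne0$ for every $j$. So $H$ and the derivatives of $\tilde c$ generate a countable Hardy field that also meets $\varphi$. This contradicts the choice of $H$.
\end{proof}

Put $u=X-c$ and $W(u,t)=V(c+u,t)+\langle c',u\rangle$, and translate $B$ in the same way. Theorem~\ref{thm:flow} reduces to the following statement, whose proof occupies Sections~\ref{sec:par}--\ref{sec:esc}.

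\begin{proposition}\label{prop:key}
Let $\HH$ be a maximal Hardy field. Let $u,\eta$ satisfy \eqref{sys} with potential $W$, where $W,B,\nu,\eta$ are as in Theorem~\ref{thm:flow}, except that $W,B,\nu$ are semialgebraic over $\HH$. Suppose that $\|u\|$ is bounded by an element of $\HH$ and that no coordinate of $u$ is asymptotically equivalent to a nonzero element of $\HH$. Then $u\to0$, and $J$ and $\nu\eta$ are integrable.
\end{proposition}

\subsection{Parameters and uniform estimates}\label{sec:par}
Let $r(t)=\|u(t)\|$ and $I=\{w\in\HH:w>0,\ r(t)=O(w(t))\}$. The set $I$ is nonempty. We work with two real closed fields $K$, whose elements are functions of a parameter $q$.
\begin{itemize}
\item $K=\HH$ and $q=t$. A \emph{region} is a half-line $t\ge t_1$.
\item $K=\FF$ and $q=(t,r)$, used only when $u$ is unbounded. Here $\FF$ is the real closure of $\HH(r)$, where the indeterminate $r$ is placed below $I$ and above all other elements of $\HH$. A \emph{region} is a set $\{t\ge t_1,\ w_-(t)\le r\le w_+(t)\}$, with $w_-\in\HH\setminus I$, $w_-\ge1$ and $w_+\in I$. Note that $w_+/w_-\to\infty$.
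\end{itemize}
By quantifier elimination, a first-order statement true in $K$ is true in $\R$ throughout some region. We shrink regions finitely many times without comment. Elements of $K$ are $C^1$ on a region, with partial derivatives in $K$. More generally, off a nowhere dense $K$-semialgebraic set, a $K$-semialgebraic function of further variables $z$ is a simple root of a polynomial. There it is $C^1$ in $(q,z)$, with $K$-semialgebraic partial derivatives.

An element of $K$ is \emph{bounded} if its absolute value is below some real number, and \emph{infinitesimal} if it is below every positive real number. Put $\partial=r\,\partial/\partial r$. For $s\in\FF$ define
\[
\mu_s=-2s-\partial s,\qquad D_s=\frac{\partial}{\partial t}+\mu_s\partial,\qquad e_s(t)=\frac{\dot r(t)}{r(t)}-\mu_s(t,r(t)).
\]
For $K=\HH$ put $\partial=0$, $D_s=d/dt$ and $e_s=0$. We omit the index $s$ when it is fixed. In both cases
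\[
U^\bullet:=DU+e\,\partial U
\]
is the derivative of $U(q(t),z)$ with $z$ frozen.

Call $a\in K$ \emph{negligible} for $D$ if $|a|\le D\phi$ for some bounded $\phi\in K$. Negligible elements form a convex additive group containing $t^{-2}$. In $\HH$ they are exactly the integrable elements. The letters $\omega$ and $\iota$ denote positive negligible and positive infinitesimal elements, and $\Omega$ denotes an expression $\omega+\iota|e|$. These may be enlarged from line to line.

\begin{lemma}\label{lem:unif}
(a) If $\phi\in K$ is bounded, then $\partial\phi$ is infinitesimal. For every $a\ne0$ in $K$, $\partial a/a$ is bounded.

(b) If all values of a nonnegative $K$-semialgebraic function at $K$-points are bounded, then so is its supremum. The same holds with ``infinitesimal'' or ``negligible'' in place of ``bounded''.
\end{lemma}

\begin{proof}
(a) Let $K=\FF$. If $|\partial\phi|\ge\epsilon>0$ on a region, with $\epsilon$ real, then $\phi$ varies by at least $\epsilon\log(w_+/w_-)\to\infty$. This proves the first claim. The valuation of $r$ is not in the value group of $\HH$. Hence $a=br^p\phi$ with $b\in\HH$, $p\in\mathbb Q$, and $\phi,1/\phi$ bounded. Then $\partial a/a=p+\partial\phi/\phi$.

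(b) If the function has an upper bound in $K$, its supremum exists and is at most twice one of its values. So it suffices to find an upper bound for the negligible elements. In $\HH$ we can take $1$. In $\FF$, fix $w_0\in I$ and suppose that $D\phi>2+|\mu_s|+|w_0^\dagger|$ for a bounded $\phi$. Choose a curve $r=w(t)$, with $w\in\HH$ and $1\le w\le w_0$, in a region where this holds and $|\partial\phi|\le1$. Since $0\le\log w\le\log w_0$, we have $|w^\dagger|\le1+|w_0^\dagger|$ eventually. Thus
\begin{equation}\label{curve}
\frac d{dt}\phi(t,w(t))=D\phi+(w^\dagger-\mu_s)\partial\phi
\end{equation}
exceeds $1$, which is impossible.
\end{proof}

Let $z$ range over a bounded set, and let $U$ be a bounded $K$-semialgebraic function. At a $K$-point $z$ where $U$ is $C^1$,
\begin{equation}\label{chain}
D(U(z))=(DU)(z)+\langle\nabla U(z),Dz\rangle,
\end{equation}
and likewise for $\partial$. Here $D(U(z))$ and $Dz$ are negligible, while $\partial(U(z))$ and $\partial z$ are infinitesimal. Apply Lemma~\ref{lem:unif}(b) to $|DU|/(1+\|\nabla U\|)$ and $|\partial U|/(1+\|\nabla U\|)$. On a region we obtain, uniformly in $z$ and in the value of $e$,
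\begin{equation}\label{S1}
|U^\bullet|\le\Omega\,(1+\|\nabla U\|).
\end{equation}

\subsection{Descent in two charts}
Let $\bar\eta$ bound $\eta$. We use two sets of coordinates $z=(\xi,\zeta)$, each with an energy $E(q,z)$.
\begin{itemize}
\item The \emph{ball chart} at a scale $w\in\HH$, $w\ge1$, has $K=\HH$ and $z=(u,\eta)/w$. Its domain $Z$ is a closed ball times $[0,\bar\eta]$, and
\[
E=w^{-2}W(w\xi,t)+\tfrac12w^\dagger(\|\xi\|^2-1)+\tfrac12\nu\zeta^2 .
\]
\item The \emph{polar chart} has $K=\FF$ and $z=(u,\eta)/r$. Its domain $Z$ is the unit sphere times $[0,\bar\eta]$, and
\[
E=r^{-2}W(r\xi,t)+\tfrac12\nu\zeta^2 .
\]
\end{itemize}
The two energies agree when $r=w$. Put $\sigma=\|\nabla_zE\|$, where in the polar chart the gradient is taken along $Z$. Formula \eqref{chain} for $E$ and Lemma~\ref{lem:unif} give, for fixed $a,s\in K$,
\begin{align}
|E^\bullet(z)-E^\bullet(z')|&\le\Omega\,(\sigma(z)+\sigma(z'))&&\text{if }E(z)=E(z'),\label{S2}\\
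|E^\bullet(z)-a^\bullet|&\le\Omega\,\sigma(z)&&\text{if }E(z)=a,\label{S3}\\
|\partial E-\partial s|&\le C(|E-s|+\sigma)&&\text{on }Z.\label{S4}
\end{align}

\begin{lemma}\label{lem:desc}
Fix a chart and $s\in K$. At almost every time when the trajectory is in the chart and in a suitable region,
\begin{equation}\label{desc}
\langle\nabla_zE,\dot z\rangle\le-\tfrac14\sigma^2+\sigma\Omega,\qquad |e|\le C(\sigma+|E-s|+\omega).
\end{equation}
In the ball chart, also $\|\dot\xi\|+(J+\nu\eta)/w\le C(\sigma+\omega)$.
\end{lemma}

\begin{proof}
Write $w=r$ in the polar chart. Put $G=\|\nabla_\xi E\|$, $N=\nu\zeta$ and $j=J/w$, so that $\sigma^2=G^2+N^2$. Since $1/w$ and $\eta$ are bounded, \eqref{sys} gives
\[
\|\dot\xi+\nabla_\xi E\|\le j+N,\qquad |\dot\zeta-j+N|\le\Omega .
\]
The map $B(w\xi,t)$ is bounded and $\frac w{10}$-Lipschitz in $\xi$. By \eqref{S1}, its derivative with $\xi$ frozen is at most $w\Omega$ on an open set of full measure. By mollification these bounds apply along every Lipschitz curve, so $j\le\frac1{10}\|\dot\xi\|+\Omega$. Together with $\|\dot\xi\|\le\sqrt2\sigma+j$, this gives $j\le\frac{\sqrt2}9\sigma+\frac{10}9\Omega$. The last assertion follows, and
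\[
\langle\nabla_zE,\dot z\rangle\le-G^2+GN-N^2+(G+N)j+N\Omega\le-\big(\tfrac12-\tfrac29\big)\sigma^2+3\sigma\Omega .
\]
In the polar chart, the radial component of \eqref{sys} reads
\[
|\dot r/r+2E+\partial E-\nu\zeta^2|\le j+N .
\]
With \eqref{S4} this yields $|e|\le C(\sigma+|E-s|+\omega+\iota|e|)$. The last term is absorbed on a smaller region.
\end{proof}

\subsection{Barriers and a length bound}
Fix a chart. For $v$ in the interval $E(Z)$, let $m(v)$ be the minimum of $\sigma$ on $\{E=v\}$, and choose a $K$-semialgebraic minimizer $\bar z(v)$. Split $E(Z)$ at points $s_1<\dots<s_M$ of $K$, including its endpoints, so that on each open piece $\bar z$ is $C^1$ in $(q,v)$, and $m$ and the coordinates of $\bar z$ are monotone in $v$. We call the $s_i$ \emph{distinguished levels}.

Let $\psi$ be continuous with $\psi(s_1)=0$ and $\psi'=\|\bar z'\|_1$ on the pieces, where primes denote derivatives in $v$. On each piece $\psi$ is a constant plus a signed sum of coordinates of $\bar z$. Hence $\psi$ is bounded and $K$-semialgebraic. Differentiating $E(\bar z(v))=v$ gives $\psi'm\ge1$. If $m$ is nondecreasing on $(s_i,s_{i+1})$, this implies $v-s_i\le m(v)(\psi(v)-\psi(s_i))$ there. The other case is symmetric, so
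\begin{equation}\label{sard}
\min_i|E-s_i|\le C\sigma\qquad\text{on }Z .
\end{equation}

\begin{lemma}\label{lem:bar}
Let $s,d\in K$ with $d>0$. Suppose that $(s,s+d)$ contains no distinguished level and that $d$ is not negligible for $D_s$. On a region, $U=(E-s)/d$ satisfies $\frac d{dt}U<0$ at almost every time with $\frac14\le U\le\frac34$.
\end{lemma}

\begin{proof}
At such times $d\le C\sigma$ by \eqref{sard}. So $\|\nabla U\|=\sigma/d$ is bounded below, and \eqref{S1}, applied on $\{\frac14\le U\le\frac34\}$, gives $|U^\bullet|\le\Omega\sigma/d$. Thus $\frac d{dt}U\le(\sigma/d)(-\sigma/4+2\Omega)$. Since $\omega/d$ is infinitesimal, \eqref{desc} gives $|e|\le C\sigma$. Hence $\Omega<\sigma/8$ on a region.
\end{proof}

\begin{lemma}\label{lem:len}
Fix $s\in K$, a constant $C_1$ and a negligible $\omega_1>0$. There are a region and a constant $C$ with the following property. If, during a compact time interval, the trajectory stays in the chart and the region and satisfies $|e|\le C_1(\sigma+\omega_1)$, then $\int(\sigma+|e|)\,dt\le C$ over that interval.
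\end{lemma}

\begin{proof}
Off the distinguished levels, $\psi(E)$ has gradient of norm $\psi'\sigma\ge1$. So \eqref{S1} gives $|\psi(E)^\bullet|\le\Omega\psi'\sigma$. Fix one $\Omega=\omega+\iota|e|$, with $\omega\ge\omega_1$, that serves in this bound, in \eqref{S2} and in \eqref{desc}. Put $\kappa=64\omega$. After shrinking the region,
\[
\Omega\le(\kappa+\sigma)/32 .
\]
Let $\Psi$ be continuous with $\Psi(s_1)=0$, with $\Psi'=\psi'$ where $m>\kappa$, and with $\Psi'=1/\kappa$ where $m\le\kappa$. It is $K$-semialgebraic, and it is bounded because $0<\Psi'\le\psi'$. Let $a_j\in K$ be its finitely many breakpoints, including the $s_i$. Monotonicity in $v$ shows that $\Psi$ is jointly continuous in $(q,v)$. Put $p(t)=\Psi(q(t),E(t))$. Below, $\Omega_*=\omega_*+\iota_*|e|$ is a second expression, which may be enlarged while $\Omega$ and $\kappa$ stay fixed.

On a piece where $m>\kappa$, the difference $\Psi-\psi$ is a bounded element of $K$. Hence
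\[
\dot p\le\psi'\sigma(-\sigma/4+2\Omega)+\Omega_*\le-\sigma/8+\Omega_* .
\]
On a piece where $m\le\kappa$, the gradient of $\Psi(E)$ at the point $\bar z(E)$ has norm at most one. By \eqref{S1}, $|\Psi(E)^\bullet|\le\Omega_*$ at that point. By \eqref{S2}, $|\Psi(E)^\bullet|\le\Omega_*+2\Omega\sigma/\kappa$ at the current point. Hence
\[
\dot p\le\frac\sigma\kappa\Big(-\frac\sigma4+3\Omega\Big)+\Omega_*\le\frac{\sigma(\kappa-\sigma)}{8\kappa}+\Omega_*\le\frac{\kappa-\sigma}8+\Omega_* .
\]
After adding $\kappa$ to $\omega_*$, we have $\dot p\le-\sigma/8+\Omega_*$ whenever $E$ is not at a breakpoint.

At almost every time with $E=a_j$, the derivative of $E-a_j$ vanishes. There \eqref{S3} and \eqref{desc} give $\sigma/8\le\Omega_*$. We may also assume $|\frac d{dt}\Psi(q,a_j(q))|\le\Omega_*$. Divide the time interval into finitely many parts, each meeting at most one breakpoint. On an excursion that starts and ends at that breakpoint, $\int\sigma/8\le2\int\Omega_*$. Between the first and last visits, $p$ changes by at most $\int\Omega_*$. Summing over the parts, we obtain
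\[
p(\text{end})-p(\text{start})+\tfrac18\int\sigma\le3\int\Omega_* .
\]
Finally, $\omega_*\le D\phi$ for a bounded $\phi$, so $\int\omega_*\le C+\int|\partial\phi||e|$. Therefore
\[
\int(\sigma+\omega_*)\le C+25\int(\iota_*+|\partial\phi|)\,|e| .
\]
Since $|e|\le C_1(\sigma+\omega_*)$, the last integral is absorbed on a smaller region.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:esc}
\emph{Step 1: scales that contain the trajectory.}
Let $w\in I$ with $w\ge1$. The trajectory eventually stays in a ball chart at scale $w$. By Lemmas~\ref{lem:desc} and~\ref{lem:len}, $u/w$ converges and $(J+\nu\eta)/w$ is integrable. The hypothesis on the coordinates of $u$ forces the limit to be zero. If $u$ is bounded, the choice $w=1$ finishes the proof.

Suppose from now on that $u$ is unbounded. We have shown that $r=o(w)$ for all $w\in I$, and we seek a contradiction.

\emph{Step 2: motion in the polar chart.}
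Let $s_1,\dots,s_M\in\FF$ be its distinguished levels. Write $D_i,\mu_i,e_i$ for the objects attached to $s_i$, and put $d_i=s_{i+1}-s_i$. By Lemma~\ref{lem:unif}(a),
\begin{equation}\label{mu}
|\mu_{i+1}-\mu_i|\le Cd_i .
\end{equation}
So $(D_{i+1}\phi-D_i\phi)/d_i$ is infinitesimal for bounded $\phi$. It follows that $d_i$ is negligible for $D_i$ exactly when it is negligible for $D_{i+1}$. In that case the two derivations have the same negligible elements, and we call the gap $(s_i,s_{i+1})$ \emph{minor}. The other gaps are \emph{major}. They divide the levels into blocks.

In each major gap, place a barrier $s_i+\vartheta_id_i$ with any real $\vartheta_i\in(\frac14,\frac34)$. By Lemma~\ref{lem:bar}, $E$ crosses barriers only downward. While $E$ is between the barriers around a block, \eqref{sard} gives $|E-s_i|\le C\sigma+\omega$ for every $s_i$ in the block. Lemmas~\ref{lem:desc} and~\ref{lem:len} now provide a region $\mathcal R$ and a constant $C_0$, both independent of the $\vartheta_i$, with the following property. Every time interval spent in $\mathcal R$ splits into at most $M$ subintervals, on each of which the block is fixed and
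\begin{equation}\label{drift}
\int|\dot r/r-\mu_i|\,dt\le C_0\qquad\text{for all $s_i$ in that block.}
\end{equation}
We make two further requirements on $\mathcal R$. First, $|\partial d_i|\le Cd_i$ for all $i$. Second, whenever $s_i$ and $s_j$ are the ends of a minor gap, there is a bounded $\phi$ with
\begin{equation}\label{minor}
|\mu_j-\mu_i|\le D_i\phi,\qquad|\partial\phi|\le\tfrac12\qquad\text{on }\mathcal R .
\end{equation}

\emph{Step 3: $r/w\to\infty$ for every positive $w\in\HH\setminus I$.}
Suppose this fails. Enlarge $w$ within $\HH\setminus I$ so that its graph is interior to $\mathcal R$ and $r<w$ at arbitrarily large times. Put $A_i=\mu_i-w^\dagger$. Over $\HH$, each function $\lambda\mapsto A_i(t,\lambda w)$ has finitely many points where its sign changes. Multiplying $w$ by a large constant, which leaves $w^\dagger$ unchanged, we may therefore assume the following. For every real $\Lambda>1$ and large $t$, each $A_i$ has constant sign on the shell $w\le r\le\Lambda w$. Fix $\Lambda$ with $\log\Lambda>M(C_0+1)$. Since $r/w$ is unbounded, the trajectory crosses this shell in both directions at arbitrarily large times.

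Call a major gap \emph{wide} if $d_i(t,w(t))$ is not integrable. For a wide gap, consider the ball chart of radius one at scale $w$. It has finitely many distinguished levels. Hence there is a real interval inside $(\frac14,\frac34)$ whose image under $\vartheta\mapsto(s_i+\vartheta d_i)(t,w(t))$, as an interval of $\HH$, contains none of them. Let $\vartheta_i$ be its midpoint. Define $U=(E-s_i)/d_i$ with the polar chart when $r\ge w$. When $r\le w$, define it with the ball chart, evaluating $s_i$ and $d_i$ at $(t,w(t))$. The definitions agree at $r=w$. By Lemma~\ref{lem:bar} in both charts, $U$ crosses $\vartheta_i$ only downward, so it eventually stays on one side. Consequently, all blocks visited at late times with $r\ge w$ lie in a single group of consecutive levels containing no wide gap.

Apply \eqref{drift} to the outward crossings of the shell. For some $s_i$ in this group, $\int A_i(t,r(t))\,dt\ge1$ over arbitrarily late intervals spent in the shell. So the maximum of $A_i$ over the shell is positive and not integrable. It is attained along a curve $\hat w\in\HH$ with $w\le\hat w\le\Lambda w$. Note that $\hat w^\dagger-w^\dagger$ is integrable.

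Evaluate all functions along $r=\hat w$, and let $s_j$ be adjacent to $s_i$ in the group. If their gap is major, its length is integrable along $w$. It is then integrable along $\hat w$, by the first requirement on $\mathcal R$, and \eqref{mu} shows that $A_j-A_i$ is integrable. If their gap is minor, \eqref{minor} and \eqref{curve} give
\[
|A_j-A_i|\le\tfrac12|A_i|+\text{an integrable function}.
\]
In both cases $A_j$ is positive and not integrable along $\hat w$. By induction this holds for the whole group. So all its $A_j$ are positive throughout the shell. By \eqref{drift}, $\log(r/w)$ can then decrease by at most $MC_0<\log\Lambda$ during a late stay in the shell. This rules out inward crossings, a contradiction.

\emph{Step 4: conclusion.}
By Steps 1 and 3, $(t,r(t))$ eventually stays in every region. Its block is eventually fixed, so by \eqref{drift} some $e_i$ is integrable. Let $a\in\FF$ with $a>\R$. Then $a(t,r(t))\to\infty$, while
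\[
\frac d{dt}\log a(t,r(t))=\frac{D_ia}a+O(|e_i|)
\]
by Lemma~\ref{lem:unif}(a). Hence $D_ia\le0$ is impossible, and $D_ia>0$ in $\FF$. Proposition~\ref{prop:adh}(b) gives $\FF=\HH$, although $\FF$ has transcendence degree one over $\HH$. This contradiction proves Proposition~\ref{prop:key} and Theorem~\ref{thm:flow}.\qed

\begin{corollary}\label{cor}
Let $V(x,t)$ be semialgebraic and $C^1$ on $\R^n\times[t_0,\infty)$, with $\nabla_xV$ locally Lipschitz. The coordinates of every bounded solution of $\dot x=-\nabla_xV(x,t)$ lie in a Hardy field. In particular, $(x(t),t)$ is eventually inside or eventually outside each semialgebraic set.
\end{corollary}

\begin{proof}
Take $\HH$ and $c$ from Lemma~\ref{lem:centre}. For positive $w\in\HH$, the curve $u=(x-c)/w$ solves the gradient system with potential
\[
w^{-2}V(c+wu,t)+\langle c',u\rangle/w+\tfrac12w^\dagger\|u\|^2 .
\]
Proposition~\ref{prop:key}, with $B=0$ and $\eta=0$, gives $x-c=o(w)$ for every such $w$. Let $\Lambda\in\HH$ bound the Lipschitz constant of $\nabla_xV(\cdot,t)$ on the unit ball around $c(t)$, and put $b=c'+\nabla_xV(c,t)\in\HH^n$. Then $(x-c)'=-b+O(\Lambda\|x-c\|)$. If $b_j\ne0$, we get $x_j-c_j\sim\int_t^\infty b_j$, which is excluded. So $b=0$. Gronwall's inequality gives $\|x-c\|(t)\ge\|x-c\|(t_1)\exp(-\int_{t_1}^t\Lambda)$ for large $t_1$. The exponential lies in $\HH$, so $x=c$ eventually.
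\end{proof}

\section{Convergence of the MPGDA-PA and MPGDA-PGA Algorithms}\label{sec:alg}
Let $\gamma(t)=\hat\gamma(t+\hat t)^{-a}$, with $\hat\gamma,\hat t>0$ and rational $a\in(0,\frac12]$, and put $\gamma_k=\gamma(k)$. Start from $x_0\in\M$ and $y_0\in\operatorname{dom}g$. Both methods set $x_{k+1}=R_{x_k}(v_k)$.

\medskip\noindent\textbf{MPGDA-PA.} Let $0\le\rho_k=O(k^{-\theta})$ with $\theta>1+a$. Let $\bar y_k(x)$ maximize $f(x,y)-g(y)-\frac{\gamma_k}2\|y\|^2-\frac{\rho_k}2\|y-y_k\|^2$. Set
\begin{equation}\label{PA}
v_k=-\frac{\gamma_k+\rho_k}{l}\grad f(x_k,\bar y_k(x_k)),\qquad y_{k+1}=\bar y_k(x_{k+1}).
\end{equation}

\noindent\textbf{MPGDA-PGA.} Let $\rho>0$ satisfy $\rho(L+\gamma_0)\le1$. Set
\begin{equation}\label{PGA}
v_k=-\frac{\gamma_k^2}{l}\grad f(x_k,y_k),\qquad
y_{k+1}=\operatorname{prox}_{\rho g}\big((1-\rho\gamma_k)y_k+\rho\nabla_yf(x_{k+1},y_k)\big).
\end{equation}

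These are the iterations of \cite{XL} for problem \eqref{prob2}, with one primal step per iteration, a constant coefficient $l$, and unit line-search step. The schedules in \cite{XL} have $a=1/3$ for \eqref{PA} and $a=1/4$ for \eqref{PGA}. Their experiments use $\theta=3/2$ and $\theta=2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For each of \eqref{PA} and \eqref{PGA} there is $l_0$ such that, for every $l\ge l_0$ and every starting point, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $(x_k,y_k)$ converges to a pair $(x^*,y^*)$ with
\[
\grad f(x^*,y^*)=0,\qquad\nabla_yf(x^*,y^*)\in\partial g(y^*).
\]
Thus the iterates converge to a game-stationary point of \eqref{prob}, together with a subgradient of $h$ that certifies it.
\end{theorem}

\begin{proof}
We show that $x_k/\gamma_k$, linearly interpolated, satisfies \eqref{sys}. All estimates are for large $t$. Put
\[
(\tau,\bar\gamma,\nu)=\begin{cases}(\gamma(t)/l,\ \gamma(t),\ 1)&\text{for \eqref{PA}},\\ (\gamma(t)^2/l,\ \gamma(t-1),\ \rho\gamma(t))&\text{for \eqref{PGA}}.\end{cases}
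\]

\emph{Step 1: the potential.}
Let $\pi$ be the nearest-point projection onto $\M$. Let $\chi$ be a semialgebraic $C^2$ cutoff, equal to one near $\M$ and supported in a thin tubular neighborhood. Put $\hat\Phi_\gamma=\chi\cdot(\Phi_\gamma\circ\pi)$ and $\hat y_\gamma=\chi\cdot(y_\gamma\circ\pi)$. Then $\nabla\hat\Phi_\gamma=\grad\Phi_\gamma$ on $\M$. Define
\[
P(X,t)=\nabla\hat\Phi_{\bar\gamma}(\gamma X),\qquad Y(X,t)=\hat y_{\bar\gamma}(\gamma X).
\]
By \eqref{ylip}, the map $(P,Y)$ is bounded and locally Lipschitz, and it is Lipschitz in $X$ uniformly in $t$. Fix $b>0$, independent of $l$, such that $b(P,Y)$ is $\frac1{20}$-Lipschitz in $X$. Put
\[
\alpha(t)=\frac{\tau(t)}{\gamma(t+1)},\qquad\beta(t)=\frac1{\gamma(t+1)}-\frac1{\gamma(t)},\qquad
V=\frac\alpha\gamma\hat\Phi_{\bar\gamma}(\gamma X)-\frac{\beta\gamma}2\|X\|^2 .
\]
Then $V$ is semialgebraic and $C^1$, and $\nabla V=\alpha P-\beta\gamma X$. We have $\alpha(k)\le C_1\nu(t)/l$ for $t\in[k,k+1]$, with $C_1$ independent of $l$. Also $\beta=O(t^{a-1})=O(\nu)$.

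\emph{Step 2: the error.}
Let $X(t)$ interpolate $X_k=x_k/\gamma_k$ linearly, and put $x(t)=\gamma(t)X(t)$. Let $\epsilon_k=0$ for \eqref{PA}, and $\epsilon_k=\|y_k-Y(X_k,k)\|$ for \eqref{PGA}. Fix a rational $\delta\in(0,a]$, with $\delta\le\theta-1-a$ in the case of \eqref{PA}. In that case, strong concavity gives $\|\bar y_k(x)-y_{\gamma_k}(x)\|\le C\rho_k/\gamma_k=O(k^{-1-\delta})$.

In both cases $\|v_k\|=O(\tau(k))$ and $\|v_k\|\le2\|x_{k+1}-x_k\|$. So the retraction error, divided by $\gamma_{k+1}$, is $O(\|x_{k+1}-x_k\|)$. Hence
\[
\|X_{k+1}-X_k+\nabla V(X_k,k)\|\le\alpha(k)L\epsilon_k+C\big(\|x_{k+1}-x_k\|+k^{-1-\delta}\big).
\]
We have $\dot X=O(\nu)$. On $(k,k+1)$, the derivatives $\alpha'$, $\beta'$ and $\ddot x=\gamma''X+2\gamma'\dot X$ are $O(t^{-1-\delta})$. In particular $\dot x=x_{k+1}-x_k+O(t^{-1-\delta})$. Thus, for some $C_2$ and $t\in(k,k+1)$,
\begin{equation}\label{err}
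\|\dot X+\nabla V(X,t)\|\le\alpha(k)\big(\|P(X(t),t)-P(X_k,k)\|+L\epsilon_k\big)+C_2\big(\|\dot x\|+\delta t^{-1-\delta}\big).
\end{equation}

\emph{Step 3: the memory.}
Let $\Pi$ be the projection onto a ball containing the curve $x(t)$, and put
\[
B(X,t)=\big(bP,\ bY,\ 2C_2\Pi(\gamma X),\ 2C_2t^{-\delta}\big).
\]
This map is bounded, and it is $\frac1{10}$-Lipschitz in $X$ for large $t$. Its speed $J$ dominates the last term of \eqref{err}. By \eqref{ylip}, $J=O(\|\dot x\|/\gamma+1/t)=O(\nu)$. Let $\eta$ solve $\dot\eta=J-\nu\eta$ with $\eta(k_0)=b\epsilon_{k_0}$ at a large integer $k_0$. Then $\eta$ is bounded and nonnegative, and
\begin{equation}\label{mem}
\eta(t)\ge\exp(-\nu(k))\Big(\eta(k)+\int_k^tJ\Big),\qquad t\in[k,k+1].
\end{equation}
The dual update in \eqref{PGA} is a $(1-\nu(k))$-contraction with fixed point $y_{\gamma_k}(x_{k+1})=Y(X_{k+1},k+1)$. Therefore
\[
b\epsilon_{k+1}\le(1-\nu(k))\Big(b\epsilon_k+\int_k^{k+1}J\Big).
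\]
By induction, $b\epsilon_k\le\eta(k)$. This is trivially true for \eqref{PA} as well. By \eqref{mem}, the first term on the right of \eqref{err} is at most
\[
\frac{3C_1\max\{1,L\}}{bl}\,\nu\eta .
\]
So \eqref{sys} holds when $l\ge l_0:=3C_1\max\{1,L\}/b$.

\emph{Step 4: the limit.}
By Theorem~\ref{thm:flow}, $J$ and $\nu\eta$ are integrable. Hence $x_k$ and $Y(X_k,k)$ have finite length. Call their limits $x^*$ and $y^*$. Also $\eta$ converges, and its limit is zero because $\int\nu=\infty$. For \eqref{PGA} this gives $\epsilon_k\to0$. For \eqref{PA}, \eqref{ylip} gives $\|y_k-Y(X_k,k)\|=O(1/k)$. In both cases $y_k\to y^*$, and for \eqref{PA} also $\bar y_k(x_k)\to y^*$.

It follows that $v_k/\tau(k)\to-\grad f(x^*,y^*)$. Since $\sum\|v_k\|<\infty$ and $\sum\tau(k)=\infty$, this limit is zero. Finally, let $k\to\infty$ in the inclusion $\nabla_yf(x_k,Y)-\bar\gamma Y\in\partial g(Y)$, where $Y=Y(X_k,k)$. The graph of $\partial g$ is closed, so $\nabla_yf(x^*,y^*)\in\partial g(y^*)$.
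\end{proof}

With $\pi$ the identity and $\chi$ equal to one on a large ball, the same proof applies to $\M=\R^n$ for runs that stay in that ball.

\section{An Analytic Example}\label{sec:ex}
The complexity bounds of \cite{XL} allow any coefficients $l_k\in[l_{\min},l_{\max}]$. Dual convergence does not survive this freedom.

\begin{proposition}\label{prop:ex}
There is a problem satisfying Assumption~\ref{ass}, with $h=g=0$ in \eqref{prob}, that has the following property. For all $0<l_{\min}<l_{\max}$, there is a run of \eqref{PA} with $a=1/3$, $\rho_k=0$ and $l$ replaced by $l_k\in\{l_{\min},l_{\max}\}$, for which $x_k$ converges and $y_k$ does not.
\end{proposition}

\begin{proof}
Let $\M\subset\R^4$ be the product of two unit circles, with angles $\varphi_1,\varphi_2$ and the exponential retraction. Let $u_i=\sin\varphi_i$, which are ambient coordinates. Let $S$ be the unit disc times $[0,1]$. Put $A=(u_1^4+u_2^4)^{1/2}$ and
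\[
f=u_1^2y_1+u_2^2y_2-A+u_2^{10}-\tfrac12(y_3-1+u_1^6)^2 .
\]
The function $A$ is homogeneous of degree two and smooth away from zero, so its gradient is Lipschitz. Where $A>\gamma$, the regularized maximizer has $(y_1,y_2)=(u_1^2,u_2^2)/A$, and
\[
\Phi_\gamma=u_2^{10}-\frac\gamma2-\frac{\gamma(1-u_1^6)^2}{2(1+\gamma)} .
\]
Start from $\varphi_1=\varphi_2=1/2$, with $\gamma_k=\hat\gamma(k+1)^{-1/3}$ and $\hat\gamma$ small. As long as $A(x_k)>\gamma_k$, both angles decrease and stay positive, and $\varphi_1^{-4}$ grows by at most $C\gamma_k^2$ per step. Hence $A(x_{k+1})\ge c(k+1)^{-1/6}$, with $c>0$ independent of small $\hat\gamma$. If $\hat\gamma<c$, induction shows that the formulas above apply at every step.

Since $\sum\gamma_k^2=\infty$, both angles tend to zero, so $x_k$ converges. The recursions give
\[
\varphi_1^{-4}\sim24\sum_{j<k}\frac{\gamma_j^2}{l_j},\qquad\varphi_2^{-8}\sim80\sum_{j<k}\frac{\gamma_j}{l_j}.
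\]
If $l_j=l$ from some index on, then, whatever the earlier choices,
\[
\Big(\frac{y_2}{y_1}\Big)^4=\Big(\frac{u_2}{u_1}\Big)^8\longrightarrow\frac{216\,\hat\gamma^3}{5\,l}.
\]
Alternate between $l_{\min}$ and $l_{\max}$ on sufficiently long blocks of iterations. The ratio then has two distinct limit points. Since $y_1^2+y_2^2=1$, the dual sequence does not converge.
\end{proof}

\end{document}
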